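# Sharp Error Thresholds for Inexactly Solving Variational Inequalities with General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Chavdarova et al. (2024) showed that ACVI, an interior-point method for monotone variational inequalities (VIs), keeps its $O(1/\sqrt K)$ last-iterate rate when its subproblems are solved with errors of order $k^{-3/2}$. We determine how large these errors can be. Consider $m$ convex polynomial constraints of degree at most $d$, with $d$ even, and errors of size $\eta$. The smallest gap that inexact ACVI can guarantee, over all barrier schedules and all numbers of iterations, is of order
$$\sqrt{\eta}\,\min\{1,m\eta\}^{1/(2d+2)}.$$
The lower bound comes from a three-dimensional problem on which every schedule fails at every iteration. The matching upper bound needs no Lipschitz assumption. Hence errors of order $k^{-\gamma}$ permit the $O(1/\sqrt K)$ rate exactly when $\gamma\ge1$ for general constraints, and exactly when $\gamma\ge\frac{d+1}{d+2}$ for a fixed number of constraints of degree $d$. For linear constraints the threshold is $3/4$. Finally, no deterministic method built on the same two subproblems can go below $\gamma=1/2$, and this limit is attained up to a logarithm.

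## 1 Introduction

Given a monotone operator $F$ and a compact convex set $\mathcal C\subset\mathbb R^n$, the constrained VI problem asks for $x^\star\in\mathcal C$ with
$$\langle F(x^\star),x-x^\star\rangle\ge0\qquad\forall x\in\mathcal C.\tag{cVI}$$
It covers constrained convex minimization and equilibria of monotone games. We consider sets described by convex inequalities and an affine subspace $\mathcal C_=$:
$$\mathcal C=\{x\in\mathcal C_=:\ \varphi_i(x)\le0,\ i=1,\dots,m\}.\tag{CS}$$

Projecting onto such a set can be expensive. The ACVI method of Yang et al. (2023) avoids projections by combining a logarithmic barrier with the alternating direction method of multipliers (ADMM). Each iteration solves an equation involving $F$ and a minimization problem involving the barrier.

These subproblems rarely have closed-form solutions. Chavdarova et al. (2024) therefore introduced *inexact ACVI*, which solves the first to residual $\sigma_k$ and the second to suboptimality $\varepsilon_k$. Their Theorem 3.2 gives a last-iterate gap of $O(1/\sqrt K)$ for Lipschitz $F$ and a sufficiently small barrier weight, provided that
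$$\sum_{k\le K+1}k\,(\sigma_k+\sqrt{\varepsilon_k})=O(\sqrt K).\tag{EC}$$
For errors of order $k^{-\gamma}$, this means $\gamma\ge3/2$. The required accuracy determines the cost of an iteration, which leads to two questions:

- *How large can the errors of inexact ACVI be, if its barrier weights are chosen as well as possible?*
- *How large can they be for any method built on the same subproblems?*

The first answer depends on the constraints. Errors can sustain a rotation around the solution, and the barrier damps that rotation. A heavy barrier damps more but biases the solution, so one might use a heavy barrier first and remove it at the end. We construct a monotone operator that limits every such strategy. One coordinate detects the barrier weight, and it switches on a rotation in the other two only when the barrier has become too weak to damp it.

Our contributions are the following:

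- We prove a lower bound for inexact ACVI that holds for every barrier schedule and at every iteration (Theorem 3.1). Errors in either subproblem alone suffice.
- We prove upper bounds that match it in both the error level and the number of constraints, for every even degree (Theorems 3.2 and 3.3).
- We determine, up to a logarithm, the accuracy attainable by arbitrary deterministic methods that call the two subproblems (Theorem 4.1).

The table summarizes these results for fixed $m$.

| Method and constraints | Best gap at error level $\eta$ | Threshold $\gamma$ for the $O(1/\sqrt K)$ rate |
|---|---|---|
| Inexact ACVI, general convex | $\eta^{1/2}$ | $1$ |
| Inexact ACVI, even degree $d$ | $\eta^{(d+2)/(2d+2)}$ | $(d+1)/(d+2)$ |
| Inexact ACVI, linear or quadratic | $\eta^{2/3}$ | $3/4$ |
| Any deterministic method (up to a logarithm) | $\eta$ | $1/2$ |

### 1.1 Related Works

**Inexact splitting methods.** Douglas–Rachford splitting converges under summable errors (Eckstein & Bertsekas, 1992). Condition (EC) comes from adapting the analysis of Schmidt et al. (2011). For averaged fixed-point iterations, Liang et al. (2016) obtain an $O(1/\sqrt K)$ residual when the errors, weighted by $k$, are summable. The closest result to our upper bounds is due to Bravo et al. (2019), who obtain this rate for $\gamma>1$ and lose a logarithm at $\gamma=1$. Thus sufficiency of $\gamma>1$ is essentially known. Liang et al. (2024) analyze the inexact Halpern iteration, where errors enter through their squares, as they do in our Lemma B.6. To our knowledge, the lower bound for ACVI and the thresholds below $1$ are new.

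**Lower bounds.** Slow rotations give tight last-iterate bounds for the proximal point and extragradient methods (Gu & Yang, 2020; Golowich et al., 2020). Chen et al. (2026) give lower bounds for the ergodic residual of ADMM. These works concern exact iterations without a barrier. Devolder et al. (2014) study the limits imposed by inexact oracles in convex minimization. To obtain the dependence on $m$, we repeat a constraint, a device used for interior-point lower bounds by Deza et al. (2008).

**Barriers and regularization.** Lin et al. (2021) and Deng et al. (2024) use strong convexity of the barrier to obtain linear convergence of ADMM in linear and conic programming. Our Lemma B.7 combines this idea, which goes back to Lions & Mercier (1979), with the order-$d$ growth of convex polynomials (cf. Li, 2010). Boţ & Nguyen (2024) show that vanishing Tikhonov regularization speeds up the decay of residuals. The method in Theorem 4.1(ii) adapts recursive regularization (Allen-Zhu, 2018; Chen & Luo, 2024). Those two works, like Yoon & Loizou (2026), concern stochastic oracles, whereas our errors may be systematic.

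## 2 Preliminaries

**Notation.** We write $\mathcal B_r$ for the closed Euclidean ball of radius $r$ about the origin. Let $\mathcal C_\le$ and $\mathcal C_<$ be the sets on which all $\varphi_i\le0$ and all $\varphi_i<0$, respectively. The barrier is $B=-\sum_i\log(-\varphi_i)$.

**Problem.** Each $\varphi_i$ is convex and $C^1$, and $F$ is continuous and monotone on $\mathcal C_=$. We assume there is a strictly feasible point and place the origin there. Then $\mathcal C_=$ is a linear subspace, with orthogonal projector $P$. We fix $\rho,D,M>0$ such that
$$\mathcal B_\rho\subset\mathcal C_<,\qquad \mathcal C\subset\mathcal B_D,\qquad \|F(0)\|,\ \|y_0\|,\ \|\lambda_0\|\le M,$$
where $(y_0,\lambda_0)$ is the initial point. The letters $c,C$ denote positive constants that depend only on $\rho,D,M$ and, for polynomial constraints, on the degree. They do not depend on $n$ or $m$.

**Definition 2.1 (gap function).** The gap at $x$ is $\mathcal G(x)=\max_{u\in\mathcal C}\langle F(x),x-u\rangle$.

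**Definition 2.2 (schedule).** A schedule is a nonincreasing sequence of positive barrier weights $\mu_1,\mu_2,\dots$.

The two loops of ACVI produce a piecewise constant, geometrically decreasing schedule. We allow all schedules and count iterations with a single index. The penalty parameter $\beta$ is a fixed constant. Dividing $F,\mu_k,\lambda_k,\varepsilon_k$ by $\beta$, we take $\beta=1$.

> **Algorithm 1: Inexact ACVI (Chavdarova et al., 2024).** For $k=0,1,\dots$:
>
> 1. Find $x_{k+1}\in\mathcal C_=$ with $\|x_{k+1}+PF(x_{k+1})-P(y_k-\lambda_k)\|\le\sigma_{k+1}$.
> 2. Find $y_{k+1}$ that minimizes $\mu_{k+1}B(y)+\frac12\|y-x_{k+1}-\lambda_k\|^2$ to within $\varepsilon_{k+1}$ in value.
> 3. Set $\lambda_{k+1}=\lambda_k+x_{k+1}-y_{k+1}$.

The requirement $x_{k+1}\in\mathcal C_=$ holds automatically for gradient or extragradient steps started in $\mathcal C_=$. We measure errors and performance by
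$$\eta_k=\max\{\sigma_k,\sqrt{\varepsilon_k}\},\qquad \mathcal E_K=\max\{\mathcal G(x_K),\|x_K-y_K\|\}.$$
For $d\ge2$ and $0<\eta\le1$, define
$$S=\min\{1,m\eta\}^{1/(d+1)},\qquad \Phi_{m,d}(\eta)=\sqrt{\eta S}.$$
Note that $\eta\le S^3$ and $S^{d+1}\le m\eta$.

## 3 Error Thresholds of the Inexact ACVI Algorithm for Monotone VIs

We state the lower bound first and then the upper bounds that match it. The proofs are in Appendix B.

### 3.1 Lower bound for all barrier schedules

**Theorem 3.1 (Lower bound for inexact ACVI).** *Let $m\ge1$, let $d\ge2$ be even, and let $0<\eta\le1/8$. There is a problem in $\mathbb R^3$, with $(\rho,D,M)=(1/2,2,1)$ and $y_0=\lambda_0=0$, such that:*

*(i) $F$ is strictly monotone and $1$-Lipschitz;*

*(ii) the constraints are $m$ convex polynomials of degree at most $d$, one of which is strictly convex;*

*(iii) for every schedule, some run of Algorithm 1 with $(\sigma_k,\varepsilon_k)\equiv(\eta,0)$ satisfies*
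$$x_k\in\mathcal C\quad\text{and}\quad\mathcal G(x_k)\ge\frac{\Phi_{m,d}(\eta)}{20000}\qquad\text{for all }k\ge1,$$
*and so does some run with $(\sigma_k,\varepsilon_k)\equiv(0,\eta^2)$.*

*For $d=2$, the constraints can be replaced by $2m+4$ linear inequalities.*

The problem does not depend on the schedule, and each error depends only on the weights used so far. The bound therefore covers adaptive schedules and every stopping rule.

The intuition for the exponent is as follows. A barrier of weight $\mu$ pulls with force about $\mu S^{d-1}$ at distance $S$ from its center, and the errors can cancel this force once $\mu S^{d-1}\lesssim\eta$. They can then sustain a rotation of radius $S$ and angular speed $\omega$ with $\omega^2S\approx\eta$. Its gap is $\omega S\approx\sqrt{\eta S}$. Our construction can postpone the rotation until the weight falls to $\mu$, and remain monotone, if $m\mu\gtrsim S^2$. The two conditions on $\mu$ meet at $S^{d+1}\approx m\eta$.

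### 3.2 Matching last-iterate guarantees

**Theorem 3.2 (Upper bound for general constraints).** *Suppose $m\mu_1\le1$ and $\eta_k\le\rho/12$ for all $k$. If $1\le N<K$ and the weight is constant for $K-N\le k\le K$, then*
$$\mathcal E_K\le m\mu_K+C\Big(\frac1N+\sum_{k=K-N}^K\eta_k^2\Big)^{1/2}.$$

For small weights, the $O(1/\sqrt K)$ rate thus holds whenever $\sum_{K/2\le k\le K}\eta_k^2=O(1/K)$. Condition (EC) implies this, and so does $\eta_k=O(1/k)$. Neither Lipschitz continuity nor strict monotonicity is needed.

**Theorem 3.3 (Upper bound for polynomial constraints).** *Let the $\varphi_i$ be convex polynomials of degree at most $d$, where $d\ge2$. Let $K\ge32$ and $1/K\le\eta\le1$. Suppose $\eta_k\le\rho/12$ for all $k$, and $\eta_k\le\eta$ for $k\ge K/2$. Put $N=\lceil S/(8\eta)\rceil$. Let $\sqrt{m\mu_k}$ equal $S$ for $k\le K-1-N$, decrease linearly to $\sqrt\eta$ at $k=K-1$, and remain there. Then*
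$$\mathcal E_K\le C\,\Phi_{m,d}(\eta).$$

Without the final decrease, the same proof gives $\mathcal E_K\le S^2+C\Phi_{m,d}(\eta)$. For a fixed number of linear or quadratic constraints, a constant weight of order $\eta^{2/3}$ is therefore already optimal.

**Corollary 3.4 (Sharp thresholds).** *Fix $\rho\le1/2$, $D\ge2$, $M\ge1$ and $m\ge1$. Let $\eta_k=\eta_1k^{-\gamma}$ with $0<\eta_1\le\rho/12$ and $0<\gamma\le1$. Under the best schedule, the worst-case value of $\mathcal E_K$ is*

- *$\Theta(K^{-\gamma/2})$ for general convex constraints;*
- *$\Theta(K^{-\gamma(d+2)/(2d+2)})$ for convex polynomials of degree at most $d$, with $d$ even;*
- *$\Theta(K^{-2\gamma/3})$ for linear constraints, if $m\ge6$.*

*Proof.* For the lower bounds, apply Theorem 3.1 with $\eta=\eta_K$. In the general case choose $d\ge\log(1/\eta_K)$, so that $S\ge1/e$. In the linear case use six inequalities and pad with the trivial constraint $-1\le0$. For the upper bounds, use Theorem 3.2 with $N=\lceil K^\gamma/2\rceil$ and $m\mu_k\equiv K^{-1/2}$, or Theorem 3.3 with $\eta=\max\{1/K,2\eta_K\}$. ∎

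**Remark 3.5 (Warm-started solvers can make such errors).** Consider the barrier-free variant of Chavdarova et al. (2024), in which step 2 is a projection. Let $\mathcal C$ be the unit disc in $\mathbb C$, let $F(x)=i\omega x$ with $\omega^2=2\sigma\le1/4$, and take $x_0=y_0=1/2$ and $\lambda_0=0$. Solve step 1 by unit gradient steps $x\leftarrow y_k-\lambda_k-F(x)$, starting from $x_k$ and stopping once the residual is at most $\sigma$.

While the iterates are interior, $y_k=x_k$ and $\lambda_k=0$, and the residual after $j$ steps is $\omega^{j+1}|x_k|$. If $0.4\le|x_k|\le0.5$, the solver takes one step and multiplies $|x_k|$ by $\sqrt{1+\omega^2}$. If $0.5<|x_k|\le0.6$, it takes two and multiplies $|x_k|$ by $\sqrt{1-\omega^2+\omega^4}$. So $|x_k|$ stays in $[0.4,0.6]$, and $\mathcal G(x_k)=\omega|x_k|\ge\sqrt\sigma/2$ for all $k$.

## 4 Limits for Other Methods Using the ACVI Subproblems

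We now treat the two subproblems as oracles and allow any way of combining their answers. An $x$-call performs step 1 with an arbitrary vector in place of $y_k-\lambda_k$. A $y$-call performs step 2 with a weight $\mu\le1/m$ and a vector $z\in\mathcal B_R$ in place of $x_{k+1}+\lambda_k$. The method has no other access to $F$ or the $\varphi_i$. Bounding $z$ fixes the scale against which the absolute tolerance is measured, and ACVI obeys such a bound (Lemma B.4).

**Theorem 4.1 (Accuracy attainable from the two subproblems).** *Let the calls have tolerances $\sigma,\varepsilon\le1$, and put $\eta=\max\{\sigma,\sqrt\varepsilon\}>0$.*

*(i) For every deterministic method making at most $K$ calls, there are a problem in $\mathbb R^{K+3}$ with $(\rho,D,M)=(1/2,3,1)$ and admissible answers for which the output $x$ satisfies*
$$\max\{\mathcal G(x),\operatorname{dist}(x,\mathcal C)\}\ge\frac{\eta}{3(1+R^2/4)}.$$

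*(ii) If $\eta\le\min\{\rho/12,1/2\}$, a deterministic method with $R\le C$ makes $O(\eta^{-1}\log(1/\eta))$ calls and returns $x$ with*
$$\max\{\mathcal G(x),\operatorname{dist}(x,\mathcal C)\}\le C\eta\log(1/\eta).$$

Thus the square root on $\varepsilon$ cannot be avoided in this model, and errors must be $O(K^{-1/2})$ for an $O(1/\sqrt K)$ guarantee. Errors of order $1/(\sqrt K\log K)$ suffice.

## 5 Discussion

We found the exact error tolerance of inexact ACVI. The exponent $3/2$ can be lowered to $1$, and no further for general constraints. For polynomial constraints, the barrier lets the method tolerate nonsummable errors, by an amount determined by the degree and number of the constraints. Even the best schedule remains polynomially more sensitive to errors than a method that combines the same subproblems differently.

Our results concern worst-case errors, the logarithmic barrier, and a fixed penalty $\beta$. We do not know whether weights that sometimes increase, or a penalty tuned to the error level, change the thresholds. The logarithm in Theorem 4.1 also remains open.

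## A Additional Background

**Resolvents.** We use two standard facts (Bauschke & Combettes, 2017, Chapters 4 and 23). Here and below, $\Delta$ denotes the difference between two evaluations.

1. A map $H$ satisfies $\langle\Delta H,\Delta x\rangle\ge\|\Delta H\|^2$ if and only if $2H-I$ is nonexpansive. Such a map is called *firmly nonexpansive*. It is monotone and $1$-Lipschitz.
2. If $H$ is continuous and monotone on a Euclidean space and $\tau>0$, then $Q_\tau=(I+\tau H)^{-1}$ is well defined. The map $HQ_\tau=(I-Q_\tau)/\tau$ is $1/\tau$-Lipschitz, and $\|HQ_\tau z\|\le\|Hz\|$.

Let $J(u)$ be the solution $x\in\mathcal C_=$ of $x+PF(x)=Pu$. Then $u-J(u)\in F(J(u))+\mathcal C_=^\perp$. By monotonicity, $J$ and $I-J$ are nonexpansive.

**The Douglas–Rachford form.** Given $z$ and $\mu>0$, the *exact step* consists of
$$y=\arg\min_u\ \mu B(u)+\tfrac12\|u-z\|^2,\qquad \lambda=z-y=\mu\nabla B(y),$$
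$$x=J(y-\lambda),\qquad g=y-\lambda-x,\qquad v=x-y=-(g+\lambda),\qquad T_\mu z=z+v.$$
We call $v$ the *residual*. Expanding squares gives
$$\|T_\mu z\|^2=\|z\|^2-\|v\|^2-2\langle g,x\rangle-2\langle\lambda,y\rangle.\tag{1}$$
The same identity holds for the difference of two exact steps, even with different weights. Since $\langle\Delta g,\Delta x\rangle\ge0$,
$$\|\Delta z+\Delta v\|^2\le\|\Delta z\|^2-\|\Delta v\|^2-2\langle\Delta\lambda,\Delta y\rangle.\tag{2}$$
For equal weights $\langle\Delta\lambda,\Delta y\rangle\ge0$, so $T_\mu$ and $I-T_\mu$ are firmly nonexpansive.

In Algorithm 1, put $z_k=y_k+\lambda_k$, so that $z_{k+1}=x_{k+1}+\lambda_k$. We write $\hat y_k,\hat\lambda_k,v_k$ for the vectors $y,\lambda,v$ of the exact step at $(z_k,\mu_k)$.

**Barrier inequalities.** Let $\psi_i=-\varphi_i$. Concavity of $\psi_i$ gives, for $u\in\mathcal C_\le$,
$$\langle\lambda,u-y\rangle\le m\mu-\mu\sum_i\frac{\psi_i(u)}{\psi_i(y)}\le m\mu.\tag{3}$$
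Apply this to two exact steps, each tested at the other's $y$. Using $\mu t+\mu'/t\ge2\sqrt{\mu\mu'}$ for $t>0$, we get
$$\langle\Delta\lambda,\Delta y\rangle\ge-m\big(\sqrt\mu-\sqrt{\mu'}\big)^2.\tag{4}$$

**Distance to the feasible set.** Write $y^\perp=y-Py$ and $\kappa=1+D/\rho$. Let $y\in\mathcal C_\le$ have $\tau=\|y^\perp\|>0$. The point $y^\circ=\frac{\rho}{\rho+\tau}Py$ is a convex combination of $y$ and $-\rho y^\perp/\tau$, so it lies in $\mathcal C$. Also $y-y^\circ=y^\perp+\frac\tau\rho y^\circ$. Hence, for all $y\in\mathcal C_\le$,
$$\operatorname{dist}(y,\mathcal C)\le\kappa\|y^\perp\|,\qquad \|y\|\le D+\kappa\|y^\perp\|.\tag{5}$$
In an exact step, $y^\perp=-v^\perp$ because $x\in\mathcal C_=$.

## B Missing Proofs

### B.1 Proof of Theorem 3.1: Lower bound for inexact ACVI

#### B.1.1 Setting and notation

Write points of $\mathbb R^3$ as $(w,h)\in\mathbb C\times\mathbb R$, and use superscripts $w,h$ for components. There are no equality constraints. The inequalities are
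$$\varphi_1=|w|^d+h^2-1,\qquad \varphi_2=\dots=\varphi_m=h^2-1.$$
For the linear version, take $d=2$ and use $\pm\operatorname{Re}w\le1$, $\pm\operatorname{Im}w\le1$, and $m$ copies of $\pm h\le1$. In both cases $\mathcal B_1\subset\mathcal C\subset\mathcal B_2$.

Set
$$s=\frac S{16},\qquad a=\frac{S^2}{16},\qquad \omega=\frac1{100}\sqrt{\frac\eta S},\qquad b=16\omega^2,\qquad \mu_*=\frac am.$$
Since $\eta/S\le\eta^{2/3}\le1/4$, we have $\omega\le1/200$. Also $ab=\omega^2S^2$ and $bs=10^{-4}\eta$.

Let $\chi(h)$ equal $0$ for $h\le1/4$ and $1$ for $h\ge3/8$, and be affine in between. On the cylinder $Z=\{|w-s|\le2s\}$, define
$$F_0(w,h)=\Big(bw+i\omega\chi(h)(w-s),\ \ a\big(h-\tfrac12\big)\Big).$$
With $\Pi$ the projection onto $Z$, extend it by $F(x)=F_0(\Pi x)+\frac12(x-\Pi x)$. The operator pushes $h$ toward $1/2$, where the rotation is on. A heavy barrier holds $h$ below $1/4$, where it is off.

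#### B.1.2 Intermediate results

**Lemma B.1.** *$F$ is strictly monotone and $1$-Lipschitz, and $\|F(0)\|\le1$.*

*Proof.* For two points of $Z$,
$$\Delta F_0^w=(b+i\omega\chi(h))\Delta w+i\omega\,\Delta\chi\,(w'-s).$$
As $\chi$ is $8$-Lipschitz, the last term has modulus at most $\omega S|\Delta h|=\sqrt{ab}\,|\Delta h|$. Therefore
$$\langle\Delta F_0,\Delta x\rangle\ge\tfrac12\big(b|\Delta w|^2+a|\Delta h|^2\big),$$
$$\|\Delta F_0\|^2\le2(b^2+\omega^2)|\Delta w|^2+(2ab+a^2)|\Delta h|^2.$$
Our parameters satisfy $2(b^2+\omega^2)\le b/2$ and $2ab+a^2\le a/2$. So $F_0$ is injective and firmly nonexpansive on $Z$. Since $2F-I=(2F_0-I)\circ\Pi$, the map $F$ is firmly nonexpansive on $\mathbb R^3$.

If $F(x)=F(x')$, the same identity gives $\|x-x'\|\le\|\Pi x-\Pi x'\|$. Because $\Pi$ is firmly nonexpansive, $x-\Pi x=x'-\Pi x'$. Then $F_0(\Pi x)=F_0(\Pi x')$, and so $x=x'$. Thus $F$ is injective, and hence strictly monotone. Finally, $F(0)=(0,-a/2)$. ∎

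**Lemma B.2.** *Both barriers have the following properties.*

*(i) In an exact step, each real coordinate of $y$ and of $\lambda$ lies between $0$ and the corresponding coordinate of $z$.*

*(ii) $\partial_hB\ge2mh$ for $h\ge0$.*

*(iii) If $|w|\le1/4$ and $|h|\le1/2$, then $|\nabla_wB|\le2d|w|^{d-1}$ and $\nabla_w^2B\preceq5I$.*

*Proof.* For the polynomial constraints,
$$\nabla_wB=\frac{d|w|^{d-2}w}{\psi_1},\qquad \partial_hB=\frac{2h}{\psi_1}+\frac{2(m-1)h}{1-h^2}.$$
Each partial derivative is a nonnegative multiple of its coordinate, which gives (i). Since $\psi_1\le1$, (ii) follows. In (iii), $\psi_1\ge1/2$, which gives the gradient bound. The Hessian norm is at most $2d(d-1)4^{2-d}+(2d\,4^{1-d})^2\le5$.

For the linear constraints, $B$ is a sum of terms $-\log(1-t^2)$, with the $h$-term repeated $m$ times. Their derivatives $2t/(1-t^2)$ and $2(1+t^2)/(1-t^2)^2$ give the same conclusions. ∎

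#### B.1.3 Proving Theorem 3.1

Fix a schedule and put $\mu_0=\max\{\mu_1,\mu_*\}$. Then $z_0=\hat y_0=\hat\lambda_0=0$.

At step $k$ we introduce an error $(t_k,0)$, with $t_k\in\mathbb C$. For the first run, set $\iota=0$ and make it the residual of the equation for $x_{k+1}$. For the second, set $\iota=1$ and let $y_k=\hat y_k+(t_k,0)$. In both cases the iteration is equivalent to
$$x_{k+1}=z_{k+1}-\hat\lambda_k+\iota(t_k,0),\qquad z_{k+1}=z_k-\hat\lambda_k+(t_k,0)-F(x_{k+1}).\tag{6}$$
We solve (6) using the formula for $F_0$, and then check that $x_{k+1}\in Z$. With $\zeta_k=z_k^w-s$, we maintain two invariants:

- **(I1)** $|\zeta_k|=s$ and $0\le z_k^h\le1/2$.
- **(I2)** If $\mu_k\ge\mu_*$, then $z_k^w=0$ and $z_k^h\le1/4$.

Both hold at $k=0$. Assume they hold at $k$.

**The next iterate.** The $h$-component of (6) is
$$(1+a)z_{k+1}^h=z_k^h-(1-a)\hat\lambda_k^h+\frac a2,\qquad x_{k+1}^h=z_{k+1}^h-\hat\lambda_k^h.\tag{7}$$
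Since $0\le\hat\lambda_k^h\le z_k^h$, we get $z_{k+1}^h\in[0,1/2]$ and $|x_{k+1}^h|\le1/2$.

Put $\alpha=b+i\omega\chi(x_{k+1}^h)$. Then $|\alpha|\le1/100$ and $1\le|1+\alpha|\le1+2b$. The $w$-component of (6) is
$$(1-\iota\alpha)t_k=(1+\alpha)\zeta_{k+1}-\zeta_k+bs+(1-\alpha)\hat\lambda_k^w.$$
We satisfy it by choosing
$$\zeta_{k+1}=\frac{|1+\alpha|}{1+\alpha}\,\zeta_k,\qquad t_k=\frac{(|1+\alpha|-1)\zeta_k+bs+(1-\alpha)\hat\lambda_k^w}{1-\iota\alpha}.\tag{8}$$
This preserves (I1).

**Case $\mu_k\ge\mu_*$.** Lemma B.2(ii) gives $\hat\lambda_k^h\ge2a\hat y_k^h$. Since $a\le1/4$,
$$(1-a)\hat\lambda_k^h\ge\frac{2a(1-a)}{1+2a}z_k^h\ge az_k^h.$$
By (7), $(1+a)z_{k+1}^h\le(1-a)/4+a/2$. Hence $x_{k+1}^h\le z_{k+1}^h\le1/4$ and $\alpha=b$. Moreover, $\zeta_k=-s$ and $\hat\lambda_k^w=0$. So (8) gives $z_{k+1}^w=0$ and $t_k=0$. Thus (I2) is preserved and no error is used. This case includes $k=0$.

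**Case $\mu_k<\mu_*$.** Now (I2) is vacuous at $k+1$, because the schedule is nonincreasing. By (I1) and Lemma B.2, $|\hat y_k^w|\le2s=S/8$ and
$$|\hat\lambda_k^w|\le\frac{S^2}{16m}\cdot2d\Big(\frac S8\Big)^{d-1}\le\frac{S^{d+1}}{32m}\le\frac\eta{32}.$$
Then (8) gives
$$|t_k|\le\frac{3bs+1.01\,\eta/32}{0.99}\le\frac\eta{16}.$$
For $\iota=0$, this is an admissible residual. For $\iota=1$, the segment from $\hat y_k$ to $y_k$ lies in the region of Lemma B.2(iii). The suboptimality of $y_k$ is therefore at most $\frac12(1+5\mu_k)|t_k|^2\le\eta^2$.

**The gap.** In both cases,
$$|x_{k+1}^w-z_{k+1}^w|\le|\hat\lambda_k^w|+|t_k|\le\eta/8\le s/2.$$
Hence $s/2\le|x_{k+1}^w-s|\le3s/2$. In particular $x_{k+1}\in Z$, which completes the induction. Also $\|x_{k+1}\|\le\frac12+\frac5{32}<\frac23$. Since $\mathcal B_1\subset\mathcal C$, the point $x_{k+1}$ is feasible and
$$\mathcal G(x_{k+1})\ge(1-\|x_{k+1}\|)\|F(x_{k+1})\|\ge\tfrac13\|F(x_{k+1})\|.$$
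If $x_{k+1}^h\le3/8$, then $S^3\ge\eta$ gives
$$|F^h(x_{k+1})|\ge\frac a8=\frac{S^2}{128}\ge\frac{\sqrt{\eta S}}{128}.$$
Otherwise $\chi=1$, and
$$|F^w(x_{k+1})|\ge\frac{\omega s}2-\frac{5bs}2=\omega s\Big(\frac12-40\omega\Big)\ge\frac{\omega s}4=\frac{\sqrt{\eta S}}{6400}.$$
Either way, $\mathcal G(x_{k+1})\ge\sqrt{\eta S}/20000$. ∎

### B.2 Proofs of Theorems 3.2 and 3.3: Matching upper bounds

#### B.2.1 Setting and notation

Throughout, $m\mu\le1$. An *$\eta$-step at $z$* computes an $\eta^2$-minimizer $\tilde y$ of the barrier subproblem at $z$. It then computes $\tilde x\in\mathcal C_=$ with $\|\tilde x+PF(\tilde x)-P(2\tilde y-z)\|\le\eta$, and returns $\tilde z=\tilde x+z-\tilde y$.

For $k\ge1$, Algorithm 1 passes from $z_k$ to $z_{k+1}$ by an $\bar\eta_k$-step with weight $\mu_k$, where $\bar\eta_k=\max\{\eta_k,\eta_{k+1}\}$. We write $e_k=z_{k+1}-T_{\mu_k}z_k$.

#### B.2.2 Intermediate results

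**Lemma B.3 (One inexact step).** *An $\eta$-step satisfies*
$$\|\tilde y-y\|\le\sqrt2\,\eta,\qquad \|\tilde x-x\|\le4\eta,\qquad \|\tilde z-T_\mu z\|\le6\eta.$$
*Moreover, $\|\tilde g-g\|\le4\eta$ for some $\tilde g\in F(\tilde x)+\mathcal C_=^\perp$.*

*Proof.* The first bound follows from strong convexity. Let $p\in\mathcal C_=$ be the residual of the equation for $\tilde x$. Then $\tilde x=J(\tilde u)$ with $\tilde u=2\tilde y-z+p$, and $\|\tilde u-(2y-z)\|\le4\eta$. Take $\tilde g=\tilde u-\tilde x$, and use that $J$ and $I-J$ are nonexpansive. ∎

The next lemma keeps the iterates bounded even when the errors are not summable.

**Lemma B.4 (Invariant ball).** *There is $R=R(\rho,D,M)\ge4M+\rho$ such that every $\eta$-step with $\eta\le\rho/12$ maps $\mathcal B_R$ into itself. Consequently $T_\mu$ has a fixed point in $\mathcal B_R$. If $\eta_k\le\rho/12$ for all $k$, then $z_k\in\mathcal B_R$ for all $k\ge1$.*

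*Proof.* Monotonicity gives $\langle g,x\rangle=\langle F(x),x\rangle\ge-M\|x\|$. Maximizing (3) over $u\in\mathcal B_\rho$ gives
$$\langle\lambda,y\rangle\ge\rho\|\lambda\|-1\ge\rho\|z\|-\rho\|y\|-1.\tag{9}$$
By (5), $\|y\|$ and $\|x\|$ are at most $C(1+\|v\|)$. Substituting in (1),
$$\|T_\mu z\|^2\le\|z\|^2-2\rho\|z\|-\|v\|^2+C(1+\|v\|)\le\|z\|^2-2\rho\|z\|+C_1.$$
Choose $R=\max\{2\rho,\,C_1/\rho,\,4M+\rho\}$. On $\mathcal B_R$ the last expression is at most $R^2-\rho R\le(R-\rho/2)^2$. Lemma B.3 now gives invariance, and Brouwer's theorem gives a fixed point.

Finally, $J(F(0))=0$ implies $\|x_1\|\le3M+\rho$. So $z_1=x_1+\lambda_0\in\mathcal B_R$. ∎

For $z\in\mathcal B_R$, inequality (9) also gives $\|y\|^2+\|\lambda\|^2\le R_1^2$, where $R_1^2=R^2+2$.

**Lemma B.5 (From residual to gap).** *An $\eta$-step at $z\in\mathcal B_R$ with $\eta\le\rho/12$ satisfies*
$$\mathcal G(\tilde x)\le m\mu+C(\|v\|+\eta),\qquad \operatorname{dist}(\tilde x,\mathcal C)\le C(\|v\|+\eta).$$
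*In Algorithm 1, if all $\eta_k\le\rho/12$, $K\ge2$ and $\mu_K=\mu_{K-1}$, then*
$$\mathcal E_K\le m\mu_K+C(\|v_{K-1}\|+\bar\eta_{K-1}).$$

*Proof.* For $u\in\mathcal C$ we have $\tilde x-u\in\mathcal C_=$, so
$$\langle F(\tilde x),\tilde x-u\rangle=\langle\lambda,u-y\rangle-\langle\lambda,\tilde x-y\rangle+\langle\tilde g+\lambda,\tilde x-u\rangle.$$
The first term is at most $m\mu$ by (3). Both $\|\tilde x-y\|$ and $\|\tilde g+\lambda\|$ are at most $\|v\|+4\eta$. The other factors are bounded, since $\|v\|\le2R$. This proves the gap bound, and (5) gives the distance bound.

For the last claim, $x_K-y_K=\lambda_K-\lambda_{K-1}$. At a fixed weight, the map $z\mapsto\lambda$ is nonexpansive. Hence
$$\|x_K-y_K\|\le\|z_K-z_{K-1}\|+2\sqrt2\,\bar\eta_{K-1}\le\|v_{K-1}\|+9\bar\eta_{K-1}.\qquad\blacksquare$$

Errors and changes of weight affect the residual only through their squares.

**Lemma B.6 (Residual bound).** *Let $k_0,N\ge1$ with $k_0+N\le K$. Suppose that $\mu_k=\mu$ and $\|z_k-z^\star\|\le r$ for $k_0\le k<k_0+N$, where $z^\star$ is a fixed point of $T_\mu$. Then*
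$$\|v_{K-1}\|^2\le\frac{2r^2}N+3\sum_{k=k_0}^{K-1}\|e_k\|^2+2m\sum_{k=k_0}^{K-2}\big(\sqrt{\mu_k}-\sqrt{\mu_{k+1}}\big)^2.$$

*Proof.* For $k_0\le k<k_0+N$, inequality (2) gives
$$\|z_{k+1}-z^\star\|^2\le\|z_k-z^\star\|^2-\|v_k\|^2+2r\|e_k\|+\|e_k\|^2.$$
Average over these $k$, and use $2r\|e_k\|/N\le r^2/N^2+\|e_k\|^2$. Some index $j$ in this range satisfies
$$\|v_j\|^2\le\frac{2r^2}N+2\sum_{k=k_0}^{K-1}\|e_k\|^2.$$

Next compare the exact steps at $z_{k+1}$ and $z_k$, for which $\Delta z=v_k+e_k$. Put $\xi_k=m(\sqrt{\mu_k}-\sqrt{\mu_{k+1}})^2$. By (2) and (4), $\langle\Delta v,\Delta z\rangle+\|\Delta v\|^2\le\xi_k$. Therefore
$$\|v_{k+1}\|^2-\|v_k\|^2\le2\xi_k-\|\Delta v\|^2-2\langle\Delta v,e_k\rangle\le2\xi_k+\|e_k\|^2.$$
Sum from $j$ to $K-2$. ∎

Only the following lemma uses polynomial constraints.

**Lemma B.7 (Damping by the barrier).** *Suppose the $\varphi_i$ are convex polynomials of degree at most $d$, where $d\ge2$. For $z,z'\in\mathcal B_R$,*
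$$\|T_\mu z-T_\mu z'\|^2\le\|z-z'\|^2-c\mu\|z-z'\|^d.$$

*Proof.* Let $W=\|\Delta v\|^2+2\langle\Delta\lambda,\Delta y\rangle$, whose two terms are nonnegative. We show
$$W\ge c\mu\|\Delta\lambda\|^2\qquad\text{and}\qquad W\ge c\mu\|\Delta y\|^d.$$
Since $\Delta z=\Delta y+\Delta\lambda$ and $\|\Delta\lambda\|\le2R_1$, these bounds and (2) prove the lemma.

*The bound on $\Delta\lambda$.* Rescale the constraints so that $\psi_i(0)=1$, which leaves $\nabla B$ unchanged. By concavity and positivity, $0\le\psi_i\le2$ on $\mathcal B_\rho$.

All norms on univariate polynomials of degree at most $d$ are equivalent. Restricting to lines through $0$ thus bounds $|\psi_i|$ by $C$ on $\mathcal B_{R_1+1}$. Restricting to lines through a point of $\mathcal B_{R_1}$ then bounds $\|\nabla\psi_i\|$ and $\|\nabla^2\psi_i\|$ by $C$ at that point.

By (3) with $u=0$,
$$\sum_i\frac\mu{\psi_i(y)}\le1+R_1^2.$$
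The same holds at $y'$. As $1/\psi_i$ is convex, it holds on the whole segment $[y',y]$. There,
$$0\preceq\mu\nabla^2B=\sum_i\Big(\frac{\mu\nabla\psi_i\nabla\psi_i^\top}{\psi_i^2}-\frac{\mu\nabla^2\psi_i}{\psi_i}\Big)\preceq\frac C\mu I.$$
Integrating gives $\Delta\lambda=H\Delta y$ for a symmetric matrix with $0\preceq H\preceq(C/\mu)I$. Hence $\langle\Delta\lambda,\Delta y\rangle\ge c\mu\|\Delta\lambda\|^2$.

*The bound on $\Delta y$.* Let $\delta=\|\Delta y\|\le2R_1$. If $\|\Delta y^\perp\|\ge\delta/(2\kappa)$, then
$$W\ge\|\Delta v^\perp\|^2\ge\frac{\delta^2}{4\kappa^2}\ge c\mu\delta^d.$$
Otherwise consider the ray $y(t)=y'+t\Delta y$, $t\ge0$. Whenever $y(t)\in\mathcal C_\le$, inequality (5) gives
$$t\delta-R_1\le D+\kappa R_1+t\delta/2.$$
So the ray first leaves $\mathcal C_<$ at some $t_*\in(1,C/\delta]$.

Choose $i$ with $\psi_i(y(t_*))=0$. Let $q(t)$ be $\psi_i(y(t))$, normalized so that $\max_{[0,1]}q=1$. The polynomial $q$ is concave and positive on $[0,1]$. Every term of the barrier is convex, so
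$$\frac{\langle\Delta\lambda,\Delta y\rangle}{\mu}\ge\int_0^1(-\log q)''\,dt\ge\int_0^1\big(q'^2+|q''|\big)\,dt=:V.$$
Norm equivalence bounds the coefficients of $q''$ by $CV$. Also $|q'|\le\sqrt V$ somewhere in $[0,1]$. Hence $|q'|\le\sqrt V+CVt_*^{d-1}$ on $[0,t_*]$. Since $q$ falls from $1$ to $0$ within this interval,
$$1\le t_*\sqrt V+CVt_*^d.$$
As $t_*>1$ and $d\ge2$, this implies $V\ge ct_*^{-d}\ge c\delta^d$. ∎

#### B.2.3 Proving Theorem 3.2

Apply Lemma B.6 with $k_0=K-N$. By Lemma B.4 we may take $r=2R$. Lemma B.3 gives $\|e_k\|^2\le36(\eta_k^2+\eta_{k+1}^2)$, and the weight does not change in this range. Therefore
$$\|v_{K-1}\|^2\le C\Big(\frac1N+\sum_{k=K-N}^K\eta_k^2\Big).$$
Lemma B.5 completes the proof. ∎

#### B.2.4 Proving Theorem 3.3

Let $\mu=S^2/m$, and let $z^\star\in\mathcal B_R$ be a fixed point of $T_\mu$. Put $r_k=\|z_k-z^\star\|\le2R$ and $k_0=K-2N$. We have
$$\frac S{8\eta}\le N\le\frac{2S}\eta,\qquad N\le\frac K8+1,\qquad k_0-\Big\lceil\frac K2\Big\rceil\ge\frac K4-3>\frac K8.$$

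We claim that $r_k\le CS$ for $k_0\le k<k_0+N$. This is immediate if $S=1$.

If $S<1$, then $\mu S^{d-1}=\eta$. For $K/2\le k<k_0+N$, Lemmas B.3 and B.7 give
$$r_{k+1}\le r_k-\tfrac c2\mu r_k^{d-1}+6\eta.$$
Choose $A\ge1$ with $cA/2\ge6+16R$. Whenever $r_k\ge AS$, the distance decreases by at least $16R\eta\ge16R/K$. This cannot continue for more than $K/8$ steps, so $r_k<AS$ for some $k\in[K/2,k_0]$. From then until $k_0+N$, the recursion keeps $r_k\le AS+6\eta\le(A+6)S$. This proves the claim.

The linear decrease of $\sqrt{m\mu_k}$ gives $m\sum_k(\sqrt{\mu_k}-\sqrt{\mu_{k+1}})^2\le S^2/N$. By Lemma B.6,
$$\|v_{K-1}\|^2\le C\Big(\frac{S^2}N+N\eta^2\Big)\le C\eta S.$$
Finally, $m\mu_K=\eta\le\sqrt{\eta S}$, and Lemma B.5 gives $\mathcal E_K\le C\sqrt{\eta S}$. ∎

### B.3 Proof of Theorem 4.1: Other methods using the subproblems

**Part (i).** Let $u_1$ be the first coordinate vector.

Suppose first that $\eta=\sigma$. Take the unit ball, with constraint $\|x\|^2\le1$, and $F\equiv\pm\sigma u_1$. Returning the input of an $x$-call is admissible for both signs. The output $x$ is then the same for both, and one of its two gaps $\sigma(1\pm\langle u_1,x\rangle)$ is at least $\sigma$.

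Now suppose $\eta=\sqrt\varepsilon$. We use a resisting oracle (Nemirovski & Yudin, 1983). Put $\Lambda=1+R^2/4$ and $\theta=\eta/\Lambda\le1$. Let $F\equiv u_1$, with constraints
$$\varphi_1(y)=\|y\|^2-9,\qquad \varphi_2(y)=-\langle u_1,y\rangle-1+\theta\langle u,y\rangle.$$
Answer all calls exactly for the problem with $u=0$. Afterward, choose a unit vector $u$ orthogonal to $u_1$, to the output $x$, and to the answers of all $y$-calls.

Each such answer $y$ remains strictly feasible. Inequality (3) for the original problem, tested at the origin, shows that its multiplier $p=\mu/(1+\langle u_1,y\rangle)$ satisfies
$$p\le1+\langle z-y,y\rangle\le\Lambda.$$
For the new problem, the gradient of the subproblem objective at $y$ is $p\theta u$. By strong convexity, the suboptimality of $y$ is at most $p^2\theta^2/2\le\varepsilon$. All answers are therefore admissible.

The point $-(1+\theta)u_1-u$ is feasible. With $\ell=\langle u_1,x\rangle+1$, this gives $\mathcal G(x)\ge\ell+\theta$. The second constraint gives $\operatorname{dist}(x,\mathcal C)\ge-\ell/\sqrt2$. One of these two quantities is at least $\theta/3$.

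**Part (ii).** Put $\mu=\eta/m$ and $H=I-T_\mu$, which is monotone and $1$-Lipschitz. For $\tau\ge1$ and $z\in\mathcal B_R$, the resolvent $Q_\tau z$ is the fixed point of the contraction
$$u\longmapsto\frac{z+\tau T_\mu u}{1+\tau}$$
on $\mathcal B_R$. Starting at $z$, iterate this map $\lceil(1+\tau)\log(1/\eta)\rceil$ times, with an $\eta$-step in place of $T_\mu$. The iterates stay in $\mathcal B_R$ by Lemma B.4. By Lemma B.3, the result is within $2R\eta+6\tau\eta\le C\tau\eta$ of $Q_\tau z$.

Let $L=\lceil\log_2(1/\eta)\rceil$ and $z^{(0)}=y_0$. For $j=0,\dots,L$, put $\tau_j=2^{L-j}$, and let $z^{(j+1)}$ be this approximation of $w_j=Q_{\tau_j}z^{(j)}$. Then $\|Hw_0\|\le2R/\tau_0\le2R\eta$. The second fact in Appendix A gives, for $j<L$,
$$\|Hw_{j+1}\|\le\|HQ_{\tau_{j+1}}w_j\|+\frac{\|z^{(j+1)}-w_j\|}{\tau_{j+1}}\le\|Hw_j\|+2C\eta.$$
Since $\tau_L=1$ and $H$ is $1$-Lipschitz, $\|Hz^{(L+1)}\|\le C\eta\log(1/\eta)$.

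Take one more $\eta$-step at $z^{(L+1)}$ and output $\tilde x$. Lemma B.5 gives the stated accuracy. As $\sum_j\tau_j\le4/\eta$, the number of calls is $O(\eta^{-1}\log(1/\eta))$. ∎
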